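# THE PRICE OF SUBSPACE PROTECTION IN CONTINUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many continual learners protect a subspace of parameter directions and train each new task in its orthogonal complement. Anonymous (2026) called the resulting loss of adaptation a *stability trap* and asked how protection budgets should change to sustain learning and retention over long streams. We answer this question for linearized models. Suppose that $T$ tasks share a solution up to total residual $\nu$, each task receives at most $K$ projected gradient steps, and at most $r$ directions are protected. For long streams in high dimension, the best worst-case loss of a deterministic rule that chooses its subspace from past tasks is, up to absolute constants,

$$\min\left\{1,\ \frac1r+\sqrt{\frac{\log T}{K}}+\frac{\log T}{\log(1/\nu)}\right\}.$$

The lower bound allows unlimited memory, computation, and reallocation. The trap can nevertheless be escaped. Tilting each protected direction toward a random direction gives loss $O(1/r+1/K+\nu)$ at every task of an infinite stream, with high probability in a fixed, sufficiently large dimension. Both randomness and leaving the span of past data are necessary.

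## 1 INTRODUCTION

A continual learner must fit new tasks while keeping old ones solved. A common approach is to select directions that matter for past outputs and remove them from later updates (Farajtabar et al., 2020; Saha et al., 2021). For linear models with consistent tasks, exact training, and unlimited rank, this works perfectly (Peng et al., 2023).

Practice is less favorable. Anonymous (2026) showed that releasing part of a vision–language model's protection can recover substantial adaptation at little cost in retention. Their Budgeted Functional Protection (BFP) therefore reallocates a fixed number of directions after every task. They asked which part of the lost adaptation is required by retention and which part is caused by the mechanism. They also left open how to adapt the budget over long streams. Their theory treats one release on one quadratic task, whereas both questions concern all possible rules over an entire stream.

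We study that larger problem. The central quantity is the *frozen error*, the component of the parameter error inside the protected subspace. Finite training or one inexact label creates a small frozen error. Retention then forces the learner to protect further directions, and each of these can multiply it.

The paper makes three contributions:

- **Every deterministic reallocation rule is eventually trapped.** We bound the lifetime of any such rule, at any rank and even on noiseless tasks. One label error of size $\nu$ forces loss $\Omega(1/\log(1/\nu))$ within $O(\log(1/\nu))$ tasks.
- **We determine the optimal loss.** A new rule matches the lower bound in $T,K,r,\nu$ simultaneously. Its budget shrinks as the horizon grows.
- **A random tilt removes the trap.** With a fixed budget and ordinary projected gradient descent, it sustains adaptation and retention indefinitely.

## 2 RELATED WORK

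**Subspace protection.** Bennani et al. (2020), Doan et al. (2021), and Min et al. (2023) analyze particular projection methods in the kernel regime. Cosentino (2026) relates the forgetting possible within one free subspace to its output sensitivity. Peng et al. (2025) trace unstable continual least squares to tiny singular values and truncate them. A recent overview notes that explicit rank budgets have received little study (arXiv:2612.31557). We know of no earlier minimax rate over all reallocation rules with finite training.

**Limits of continual learning.** Unprotected linear regression can forget catastrophically (Evron et al., 2022). Other impossibility results restrict memory (Chen et al., 2022; arXiv:2612.50215). Our lower bound holds even when the rule stores every past task.

**Tools.** We use the Frequent Directions sketch (Ghashami et al., 2016). Our deterministic rule draws on barrier and log-determinant arguments from sparsification (Batson et al., 2012; Cohen et al., 2016). Exponential error growth in triangular systems is classical (Kahan, 1966). The tilt uses the dilation of a positive contraction to a projection (see Halmos, 1950) to imitate a soft projector like that of Zeng et al. (2019). Related links between randomness and ridge regularization appear in Dereziński et al. (2020) and Kobak et al. (2020).

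## 3 PRELIMINARY STUDY

Can protection stop learning on tasks that are almost perfectly consistent? Start a linear model at $\theta=0$, and let a task $(x,y)$ have loss $(x^\top\theta-y)^2$. Fix $0<\nu\le1/8$, put $N=\lfloor\log_2(1/(4\nu))\rfloor$, and let $z_0,\dots,z_N$ be coordinate vectors. The first task is $(z_0,0)$. For $j=1,\dots,N$, continue with

$$\text{task }2j:\ \Big(\frac{2z_{j-1}-z_j}{\sqrt5},\,0\Big),\qquad \text{task }2j+1:\ (z_j,\,2^j\nu).\tag{1}$$

The vector $\theta^\star=\sum_{j=0}^N2^j\nu z_j$ has norm below $1/2$. It misses the first label by $\nu$ and fits all the others.

Now protect the span of all earlier rows. Task $2j$ is *solved* on arrival, so nothing moves, but $z_j$ becomes protected. Task $2j+1$ is then *blocked*: its projected gradient is zero. The model stays at zero however long it trains, and the residual doubles every two tasks until it exceeds $1/8$.

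BFP behaves this way whenever its rank is at least $N+1$. This includes its projected AdamW update, since every proposal is supported on protected coordinates. At its rank of 16, one label error of $2^{-17}$ gives loss $1/16$ on task 31. The nonzero eigenvalues of the accumulated Gram matrix never fall below $1/10$ (Appendix B.5), so truncating tiny singular values does not help. Section 5 determines whether any other choice of subspaces does.

## 4 METHOD

### 4.1 OVERVIEW

We define a general class of protection rules and construct two members. *Barrier protection* is deterministic and limits the growth of frozen error. *Tilted protection* is randomized and lets later tasks correct that error. Both have an integer parameter $1\le m\le r$ and store $O(dm)$ numbers between tasks.

### 4.2 LEARNING SETUP AND PROTECTION RULES

Task $t$ has loss $f_t(\theta)=\|X_t\theta-y_t\|^2$ on $\mathbb R^d$, with $\|X_t\|_F\le1$. In a linearized network, $X_t$ is the output Jacobian. For $0\le\nu\le1/2$, a stream is *$\nu$-compatible* if it has a *witness* $\theta^\star$ with

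$$\|\theta^\star\|\le1,\qquad \sum_t f_t(\theta^\star)\le\nu^2 .$$

Learning starts at $\theta_0=0$. Before task $t$, a *rule* chooses a subspace $U_{t-1}$ of dimension at most $r\in\{1,2,\dots,\infty\}$, as an arbitrary function of the earlier tasks. Let $P_{t-1}$ project onto the free space $U_{t-1}^\perp$. The model then takes between 1 and $K$ steps

$$\theta\leftarrow\theta-\tfrac12P_{t-1}X_t^\top(X_t\theta-y_t)\tag{2}$$

and reaches $\theta_t$. The rule may use the current task to decide when to stop.

The adaptation and retention losses are

$$A_t=f_t(\theta_t),\qquad R_t=\frac1t\sum_{s\le t}f_s(\theta_t).$$

Let $\mathcal E(T,K,r,\nu)$ be the infimum over deterministic rules of the supremum over $\nu$-compatible streams of $\max_{t\le T}\max\{A_t,R_t\}$. Throughout, $c,C>0$ are absolute constants, unmarked matrix norms are spectral, and $\log(1/0)=\infty$.

### 4.3 A SHRUNKEN SENSITIVITY STATISTIC

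For $B\succeq0$, let $\mathcal S(B)=(B-\lambda_{m+1}(B)I)_+$, where the subscript denotes the positive part. This Frequent Directions step gives a matrix of rank at most $m$. If $B_0=0$ and $B_t=\mathcal S(B_{t-1}+D_t)$, with $D_t\succeq0$ and $\operatorname{tr}D_t\le1$, then

$$B_t\preceq B_{t-1}+D_t,\qquad \sum_{s\le t}D_s\preceq B_t+\frac tmI.\tag{3}$$

Indeed, shrinking by $\lambda$ removes at most $\lambda I$ and lowers the trace by at least $m\lambda$. The shrinkages therefore sum to at most $t/m$.

### 4.4 BARRIER PROTECTION

Start with $U=\{0\}$ and $B=0$. Train each task for $k=\lceil32m^2\log T\rceil$ steps. After task $t$, put $P=P_{t-1}$. Multiply $(X_t,y_t)$ on the left by an orthogonal matrix so that the rows $x_j$ have mutually orthogonal free parts. Write $Px_j=s_jv_j$ with $s_j=\|Px_j\|$.

Let $G$ denote the compression of $I-(m/t)B$ to $U^\perp$, always for the current $U$ and $B$. Process the rows in order:

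1. If $s_j^2<1/m$, add $(I-P)x_jx_j^\top(I-P)$ to $B$.
2. Otherwise, *select* the row if $t\le2m$ or if
$$v_j^\top G^{-1}v_j\ge\|x_j\|^2/s_j^2.\tag{4}$$
Add $v_j$ to $U$ if the row is selected. Then add $x_jx_j^\top$ to $B$ in either case.

Finally, replace $B$ by $\mathcal S(B)$. Then replace $U$ by the orthogonal complement of $U\cap\ker B$ within $U$. The results are $B_t$ and $U_t$. Since $B_t$ is injective on $U_t$, we have $\dim U_t\le m$.

The left side of (4) measures the pressure on retention along $v_j$. The right side bounds the factor by which protecting $v_j$ can multiply the existing squared frozen error.

### 4.5 TILTED PROTECTION

Let $B_0=0$ and $B_t=\mathcal S(B_{t-1}+X_t^\top X_t)$. Put $\mu_t=m/32$ for $t\le m$ and $\mu_t=1/32$ afterward. Write the eigendecomposition as $B_t=\sum_{i\le\ell}b_iu_iu_i^\top$ with $b_i>0$, and set

$$\sigma_i=\frac1{1+\mu_tb_i},\qquad \gamma=\Big(1+\frac{\sum_i\sigma_i}{d-\ell}\Big)^{-1}.$$

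Draw a fresh, uniformly random orthonormal family $w_1,\dots,w_\ell$ in $\ker B_t$, and protect

$$U_t=\operatorname{span}\big\{\sqrt{1-\gamma\sigma_i}\,u_i+\sqrt{\gamma\sigma_i}\,w_i:\ i\le\ell\big\}.\tag{5}$$

The first $m$ tasks receive $m$ steps each. A later task stops after the first step that leaves its loss at most $1/m$, or after $m$ steps.

Under (5), the model can move along a sensitive direction $u_i$ if it also moves along $w_i$. The tasks barely see $w_i$, so the constraint slows movement along $u_i$ without forbidding it.

## 5 RESULTS

We consider the lifetime of deterministic rules (Q1), their optimal loss (Q2), and the escape from the trap (Q3). Complete proofs are in Appendix B.

### 5.1 Q1: Can reallocation sustain a long stream?

**Theorem 1** (Finite lifetime)**.** *There is an absolute constant $\Lambda$ with the following property. Let $\kappa=\Lambda\varepsilon\in(0,1]$, $L=\min\{\kappa K,\log(1/\nu)\}$, and $d\ge T$. Suppose a deterministic rule of any rank keeps $R_t\le\varepsilon$ for all $t\le T$ on every $\nu$-compatible stream. Then*

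$$T<30\min\{1+L,\ 1/\kappa\}\exp(4\kappa L).\tag{6}$$

*Proof sketch.* Retention forces the rule to protect, approximately, every direction that makes up a fraction $\kappa$ of the history. We can therefore imitate (1) with about $2\kappa t$ tasks per doubling. The first task plants an error of order $\exp(-L)$, so $O(1+L)$ doublings suffice.

For noiseless tasks, the lifetime is at most $(C/\varepsilon)\exp(C\varepsilon^2K)$. For $\nu>0$, take $\kappa=\min\{1,1/\log(1/\nu)\}$. Then $C\log(1/\nu)$ tasks force loss $c/\log(1/\nu)$ for every $K$, although joint training has total loss at most $\nu^2$.

**Takeaway (Q1).** No deterministic rule based on past tasks avoids the trap.

### 5.2 Q2: What is the best achievable loss?

**Theorem 2** (Minimax loss)**.** *Let $T\ge\max\{6,\min\{r^2,K,\log^2(1/\nu)\}\}$ and $d\ge T$. Then, up to absolute constants,*

$$\mathcal E(T,K,r,\nu)\asymp\min\left\{1,\ \frac1r+\sqrt{\frac{\log T}{K}}+\frac{\log T}{\log(1/\nu)}\right\}.\tag{7}$$

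*The lower bound holds for $R_t$ alone. Barrier protection attains the upper bound with*

$$m=\left\lfloor\min\left\{r,\ \sqrt{\frac K{33\log T}},\ \frac{\log(1/\nu)}{16\log T}\right\}\right\rfloor.\tag{8}$$

*If $m=0$, unprotected training attains it.*

*Proof sketch.* The potential $-\log\det G$ rises by at most $2m/t$ on task $t$. By (4), each selection lowers it by at least the logarithm of the amplification that the selection causes. Frozen error therefore grows by at most $T^m$ in total, while $G\succ0$ gives retention loss $O(1/m)$. Theorem 1 shows that this balance is optimal.

**Takeaway (Q2).** A budget above (8) gains at most a constant factor, and this threshold falls with the horizon.

### 5.3 Q3: Which part of the loss comes from the mechanism?

**Theorem 3** (Unlimited lifetime)**.** *Let $1\le m\le\min\{r,K\}$, $\nu\le1/(200m)$, and $d\ge8m$. Fix any infinite $\nu$-compatible stream. With probability at least $1-Cm^5/d$, tilted protection satisfies*

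$$\max\{A_t,R_t\}\le200/m\qquad\text{for all }t\ge1 .$$

*Proof sketch.* The tilt makes $\mathbb EP_t$ exactly proportional to $(I+\mu_tB_t)^{-1}$. Tasks that arrive nearly solved take one step, so their tilting errors form a martingale. Every other task after the first $m$ lowers a bounded potential by $\Omega(1/m)$. There are thus only $O(m)$ such tasks.

The largest admissible $m$ gives loss $O(1/r+1/K+\nu)$. The next result shows that this is optimal when $\nu=O(1/r+1/K)$, and in particular for noiseless tasks.

**Proposition 4** (Unavoidable loss)**.** *For every rule, randomized or not, some $\nu$-compatible stream gives $\max_tR_t\ge c(1/r+1/K+\nu^2)$ with probability at least $1/6$. The first term requires $T,d\ge2r+1$. The other two require one task.*

Theorem 1 shows that Theorem 3 needs randomness. It also needs directions outside the span of past data, so random sampling of past gradients is insufficient.

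**Proposition 5** (Past directions do not suffice)**.** *Let $\nu,N$ be as in Section 3, and let $d\ge N+2$. Consider any randomized rule for which $U_t$ lies in the span of the rows seen so far. On some $\nu$-compatible stream of at most $2N+1$ tasks, it has $\max_t\max\{A_t,R_t\}>1/(6400(N+1)^2)$ with probability at least $(N+2)^{-2}$.*

**Takeaway (Q3).** The two horizon-dependent terms in (7) are costs of deterministic protection. Retention does not require them.

## 6 CONCLUSION

We determined the worst-case cost of choosing protected subspaces deterministically from past tasks. Retention forces such rules to amplify small errors, and reallocation can slow this process only to the rate in (7). A random tilt stops the amplification under a fixed budget. It remains open whether a similar escape is possible under persistent label noise or changing Jacobians.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked, and no experiments were run.

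## A TECHNICAL DETAILS

### A.1 Finite-step identities

Fix a task $(X,y)$ and a projector $P$. Put $M=XPX^\top$, so $0\preceq M\preceq I$. Let $\rho_j$ be the residual $X\theta-y$ after $j$ steps, and let $\Delta$ be the displacement after $k$ steps. From (2),

$$\rho_j=(I-M/2)^j\rho_0,\qquad \alpha:=\tfrac12\sum_{j<k}\rho_j,\qquad \Delta=-PX^\top\alpha,\qquad \rho_k=\rho_0-M\alpha.\tag{9}$$

For a task with one row $x$, this gives

$$\Delta=-g\rho_0Px\quad\text{with }g\ge\tfrac12.\tag{10}$$

For $s\in[0,1]$, we have $s^2(1-s^2/2)^{2j}\le s^2\exp(-js^2)\le1/(j+1)$. Hence

$$\|(I-M/2)^jXP\|\le(j+1)^{-1/2}.\tag{11}$$

Let $H_t$ stack $X_1,\dots,X_t$. The triangle inequality gives

$$\|H_t(\theta_{t+1}-\theta_t)\|\le\sqrt{tR_t}+\sqrt{(t+1)R_{t+1}}.\tag{12}$$

Given a witness, write $e_t=\theta_t-\theta^\star$ and $\xi_t=y_t-X_t\theta^\star$. The residual at error $e$ is $X_te-\xi_t$, and $\sum_t\|\xi_t\|^2\le\nu^2$. Short streams are padded with zero tasks.

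### A.2 Scope

The results concern worst-case streams and quadratic losses with fixed Jacobians. Constants are not optimized. The lower bounds do not cover soft penalties or rules that inspect the new task before choosing the subspace, such as that of Lin et al. (2022). Theorem 3 requires the stream to be independent of the tilts. For large $\nu$, it leaves a gap between the upper bound $\nu$ and the lower bound $\nu^2$.

## B PROOFS

### B.1 Finite lifetime

Fix a rule satisfying the hypothesis of Theorem 1. Every task in this subsection has one row.

**Lemma 6** (Retention forces protection)**.** *If $1\le t<T$ and the first $t$ tasks have a witness of norm at most $1/2$, then $\|H_tP_t\|\le100\sqrt{\varepsilon t}$.*

*Proof.* Let $v$ be a free unit vector. Since $t<d$, there is a unit vector $z$ orthogonal to all past rows. Choose the sign in $x=(2z\pm v)/3$ so that $\|H_tP_tx\|\ge\|H_tv\|/3$. Then $\|x\|\le1$ and $x^\top z\ge1/3$.

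Both $\theta^\star\pm z/2$ are witnesses for the past, and their labels for $x$ differ by at least $1/3$. Continue the stream with row $x$ and a label for which $|\rho_0|\ge1/6$. By (10) and (12),

$$\|H_tv\|/36\le\|H_t\Delta\|\le(1+\sqrt2)\sqrt{\varepsilon t}.\qquad\square$$

*Complete proof of Theorem 1.* Take $\Lambda=10800^2$ and suppose that (6) fails. We build a stream in cycles, and the model never moves after task 1. At the start of a cycle, at time $t$, we maintain a witness $\theta_1-b$ and a vector $u$ such that

$$u=H_t^\top a,\qquad \|a\|^2\le\frac3{\kappa t},\qquad \|u\|\le1,\qquad u^\top b\ge\tfrac12\|b\|>0.\tag{13}$$

**The first task.** If $L=\log(1/\nu)$, present a unit row $u$ with label zero. Then $\theta_1=0$, and we take $b=\nu u/8$.

Otherwise $L=\kappa K$. Let $u$ be a unit eigenvector of $P_0$. Present the row $\sqrt\kappa\,u$, labelled by the witness $-u/8$. After $k\le K$ steps, $b$ equals either $u/8$ or $(1-\kappa/2)^ku/8$.

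In both cases (13) holds, $\|\theta_1\|\le1/8$, and $\exp(-L)/8\le\|b\|\le1/8$.

**One cycle.** Suppose $\|b\|\le1/8$. Put $n=\lceil\kappa t\rceil$ and $t^+=t+2n\le3t$. We verify below that $t^+\le T$. Choose a unit vector $z$ orthogonal to $b$ and to all past rows, and set

$$b'=b+2\|b\|z,\qquad \|b'\|=\sqrt5\,\|b\|.$$

The vector $\theta_1-b'$ has the same past losses as the old witness and has norm below $1/2$. It labels all tasks in this cycle, so Lemma 6 applies throughout.

Let $s=u^\top b/(2\|b\|)\in[1/4,1/2]$. First present the row $x=(u-sz)/2$ a total of $n$ times. Since $x^\top b'=0$, these tasks are solved on arrival.

For $t+n\le\tau<t^+$, both $u$ and $x$ have the form $H_\tau^\top a$ with $\|a\|^2\le3/(\kappa t)$. For $x$, average its $n$ copies. Lemma 6 gives

$$\|P_\tau u\|,\ \|P_\tau x\|\le100\sqrt{3\varepsilon t}\,\sqrt{3/(\kappa t)}=1/36 .$$

Since $z=(u-2x)/s$, it follows that $\|P_\tau z\|\le1/3$.

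For each such $\tau$, present the row $x_\tau=(I-P_\tau)z$ as task $\tau+1$. This task is blocked, and its residual is

$$x_\tau^\top b'\ge\Big(\frac2{\sqrt5}-\frac13\Big)\|b'\|\ge\tfrac12\|b'\|.\tag{14}$$

Let $u'$ be the mean of these $n$ rows. Because $1/n\le3/(\kappa t^+)$, the pair $(u',b')$ satisfies (13) at time $t^+$.

**Termination.** Within $N=\lfloor2L\rfloor+1$ cycles we reach $\|b'\|>1/8$. At the end of the first such cycle, (14) gives

$$R_{t^+}\ge\frac n{256\,t^+}\ge\frac\kappa{768}>\varepsilon.$$

The recursion $t^+\le(1+2\kappa)t+2$ shows that $N$ cycles end by time

$$\exp(2\kappa N)\big(1+\min\{2N,1/\kappa\}\big)\le30\min\{1+L,1/\kappa\}\exp(4\kappa L)\le T.$$

The rule is deterministic, so the construction defines a fixed $\nu$-compatible stream. This contradicts the hypothesis. $\square$

**Other optimizers.** Suppose that $\nu>0$ and that $A_t\le\varepsilon$ is also required. Then the theorem holds with $L=\log(1/\nu)$ for any deterministic optimizer whose displacement on a one-row task is a multiple of $\rho_0Px$. Indeed, in Lemma 6 adaptation forces $|x^\top\Delta|\ge1/12$. The coefficient of $Px$ then has magnitude at least $1/12$, which is all that the proof uses. This covers line search, restarted momentum, and exact fitting with minimum displacement.

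**Small dimension.** If the subspaces depend only on past rows and not on labels, then $d\ge2L+5$ can replace $d\ge T$. Relabelling blocked tasks then changes neither the subspaces nor the trajectory. Each $z$ need only be orthogonal to $b$, $u$, and the at most $N+1$ distinct rows of the other tasks.

### B.2 Barrier protection

**Lemma 7** (Total amplification)**.** *Let $T\ge2m$. Throughout barrier protection, $G\succ0$. If $J_t$ is the set of rows selected at task $t$, then*

$$\Gamma_t:=\Big(1+\sum_{j\in J_t}\big(\|x_j\|^2/s_j^2-1\big)\Big)^{1/2}\quad\text{satisfies}\quad\prod_{t\le T}\Gamma_t\le T^m .$$

*Proof.* For $t\le2m$, every operation preserves $\operatorname{range}B\subseteq U$, so $G=I$. For $t>2m$, we track $\Phi=-\log\det G$, which is nonnegative because $G\preceq I$. When row $j$ is processed, its component in the current free space is still $s_jv_j$, since the $v_j$ are orthogonal. The operations have the following effects.

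- Increasing $t$ and shrinking $B$ can only increase $G$.
- Step 1 adds a matrix supported on $U$ and leaves $G$ unchanged.
- Selecting row $j$ compresses $G$ to $v_j^\perp$. By Cramer's rule, this multiplies $\det G$ by $v_j^\top G^{-1}v_j$. Thus $\Phi$ falls by at least $\log(\|x_j\|^2/s_j^2)$. Now $x_j\in U$, so adding $x_jx_j^\top$ has no further effect.
- An unselected row in step 2 subtracts $(m/t)s_j^2v_jv_j^\top$ from $G$. This multiplies $\det G$ by
$$1-(m/t)s_j^2\,v_j^\top G^{-1}v_j\ge1-m\|x_j\|^2/t>1/2.$$
Hence $G$ stays positive definite, and $\Phi$ rises by at most $2m\|x_j\|^2/t$.
- Releasing directions in $\ker B$ appends an identity block to $G$.

Since $\sum_j\|x_j\|^2\le1$ for each task,

$$\sum_{2m<t\le T}\ \sum_{j\in J_t}\log\frac{\|x_j\|^2}{s_j^2}\le\sum_{2m<t\le T}\frac{2m}t\le2m\log\frac T{2m}.$$

For $t>2m$, use $\Gamma_t^2\le\prod_{j\in J_t}\|x_j\|^2/s_j^2$. For $t\le2m$, the bound $s_j^2\ge1/m$ gives $\Gamma_t^2\le m$. Therefore $\prod_t\Gamma_t\le m^m(T/2m)^m\le T^m$. $\square$

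**Lemma 8** (Loss of barrier protection)**.** *If $T\ge\max\{3,2m\}$ and $\nu\le T^{-16m}$, then $A_t\le1/m$ and $R_t\le65/m$ for all $t\le T$.*

*Proof.* Let $a_t=\|(I-P_t)e_t\|$ be the frozen error, so $a_0=0$. We prove by induction that $\|e_t\|\le2$ and $a_t\le T^{-12}$.

During task $t$, the vector $(I-P)e$ is constant, and $M=\operatorname{diag}(s_j^2)$ in the rotated rows. For $j\in J_t$, the choice of $k$ gives $|(\rho_k)_j|\le T^{-16m}|(\rho_0)_j|$. Moreover,

$$s_jv_j^\top e_t=(\rho_k+\xi_t)_j-x_j^\top(I-P)e_{t-1},\qquad \|(I-P)x_j\|^2=\|x_j\|^2-s_j^2 .$$

Consequently,

$$|v_j^\top e_t|\le\big(\|x_j\|^2/s_j^2-1\big)^{1/2}a_{t-1}+\sqrt m\,|(\rho_k+\xi_t)_j| .$$

Release cannot increase frozen error, so $a_t^2\le a_{t-1}^2+\sum_{j\in J_t}(v_j^\top e_t)^2$. Minkowski's inequality and $\|\rho_0\|\le3$ give

$$a_t\le\Gamma_ta_{t-1}+4\sqrt m\,T^{-16m}.$$

Since every $\Gamma_t\ge1$, Lemma 7 yields $a_t\le4\sqrt m\,T^{1-15m}\le T^{-12}$.

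Each gradient step fixes $(I-P)e$, applies a contraction to $Pe$, and adds $\frac12PX_t^\top(\xi_t-X_t(I-P)e)$. It therefore increases $\|e\|$ by at most $T^{-12}$. There are at most $kT\le T^6$ steps, which completes the induction.

For adaptation, write $\rho_0=X_tPe_{t-1}+X_t(I-P)e_{t-1}-\xi_t$. By (11), $\sqrt{A_t}\le2/\sqrt k+2T^{-12}\le1/\sqrt m$.

For retention, let $D_t$ be the total added to $B$ at task $t$. The free parts omitted in step 1 are orthogonal and have squared norm below $1/m$. Hence $X_t^\top X_t\preceq2D_t+(2/m)I$, and (3) gives

$$H_t^\top H_t\preceq2B_t+(4t/m)I.$$

Split $e_t$ into its free and protected parts. Since $G\succ0$ and $\|B_t\|\le t$, we get $e_t^\top B_te_t\le8t/m+2ta_t^2$. Thus

$$R_t\le\frac2t\|H_te_t\|^2+2\nu^2\le\frac{64}m+8a_t^2+2\nu^2\le\frac{65}m.\qquad\square$$

### B.3 The minimax rate

*Proof of Proposition 4.* The task $(0,\nu)$ has loss $\nu^2$. For a unit vector $u$, the task $(u/\sqrt K,1/\sqrt K)$ retains loss at least $(1-1/(2K))^{2K}/K\ge1/(4K)$.

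For the rank term, present orthonormal rows $z_1,\dots,z_{2r}$ with zero labels. Let $z$ be a unit vector orthogonal to them, and use it as the witness. Next present the row $(z\pm z_i)/\sqrt2$, with uniformly random $i$ and sign.

Since $\sum_iz_i^\top P_{2r}z_i\ge r$, at least a third of the indices have $z_i^\top P_{2r}z_i\ge1/4$. For each of these, one sign gives $|z_i^\top P_{2r}(z\pm z_i)|\ge1/4$. Then (10) gives $|z_i^\top\theta_{2r+1}|\ge1/16$. Hence $R_{2r+1}\ge1/(256(2r+1))$ with probability at least $1/6$. By averaging, the same holds for some fixed $i$ and sign. Take the largest of the three bounds. $\square$

*Complete proof of Theorem 2.* For the upper bound, the hypothesis on $T$ gives $m\le\sqrt T\le T/2$. If $m\ge1$, then (8) ensures $k\le K$ and $\nu\le T^{-16m}$, so Lemma 8 applies.

If $m=0$, the right side of (7) is bounded below by a constant. One unprotected step per task gives $\|e_t\|^2\le\|e_{t-1}\|^2+\|\xi_t\|^2/3$, so all losses are at most 4.

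For the lower bound, let $\varepsilon_\star$ be the largest of the three summands in (7). The hypothesis gives $\varepsilon_\star\ge T^{-1/2}$. If $\varepsilon_\star=1/r$, then $2r+1\le2\sqrt T+1\le T$, and Proposition 4 applies.

Otherwise put $\kappa=\min\{1,\varepsilon_\star\}/16$, so that $\kappa L\le(\log T)/16$. If some rule keeps $R_t\le\kappa/\Lambda$, then Theorem 1 gives $T<480\,T^{3/4}$. This proves the bound for $T\ge480^4$. For smaller $T$, the inequality $\varepsilon_\star\ge T^{-1/2}$ bounds either $K$ or $\log(1/\nu)$ by a constant. Proposition 4 then gives a constant lower bound. $\square$

### B.4 Tilted protection

Put $\beta=m/(d-m)\le1/7$, so $\gamma\ge1/(1+\beta)\ge7/8$. Define $\Psi_t(v)=v^\top(I+\mu_tB_t)v$, with associated inner product $\langle\cdot,\cdot\rangle_\Psi$. The next lemma omits the time index.

**Lemma 9** (A tilted projector acts as a preconditioner)**.** *We have $\mathbb EP=\gamma(I+\mu B)^{-1}$. Fix $X$ and $e$ independently of the tilt, with $\|X\|_F\le1$ and $\Psi(e)\le4$. There is a random variable $\zeta\ge0$ with $\mathbb E\zeta^2\le C\beta$ such that, simultaneously for all $\alpha$,*

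$$\Psi(PX^\top\alpha)\le2\alpha^\top M\alpha,\qquad \big|\langle e,PX^\top\alpha\rangle_\Psi-\alpha^\top Xe\big|\le\zeta\|\alpha\|.\tag{15}$$

*Moreover, some free vector $\tilde e$ satisfies $\|\tilde e\|\le3$ and $\|X(e-\tilde e)\|\le\zeta$.*

*Proof.* The vectors in (5) are orthonormal, and each $w_i$ is uniform on the unit sphere of $\ker B$. Thus $\mathbb EP$ has eigenvalue $\gamma\sigma_i$ on $u_i$. On $\ker B$ its eigenvalue is $1-\gamma\sum_i\sigma_i/(d-\ell)=\gamma$.

Let $W$ have columns $w_i$, and let $Q$ have columns $(1/(\gamma\sigma_i)-1)^{1/2}u_i$. The protected space is $\operatorname{range}(Q+W)$. The form $\widehat\Psi(v)=\|v\|^2+\|Q^\top v\|^2$ satisfies

$$\Psi\le\widehat\Psi\le(1+\beta)\Psi.$$

The vector $v=PX^\top\alpha$ is free, so $Q^\top v=-W^\top v$. Hence $\Psi(v)\le2\|v\|^2=2\alpha^\top M\alpha$.

Put $\tilde e=e-WW^\top e-WQ^\top e$. Then $(Q+W)^\top\tilde e=0$ and $\|\tilde e\|^2\le\widehat\Psi(e)\le8$. Also,

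$$\langle e,v\rangle_{\widehat\Psi}=(e-WQ^\top e)^\top v=\alpha^\top X\tilde e+e^\top WW^\top v.$$

By Cauchy–Schwarz for $\widehat\Psi-\Psi$, the two inner products differ by at most $\beta\sqrt{\Psi(e)\Psi(v)}\le3\beta\|\alpha\|$. The claimed inequalities therefore hold with

$$\zeta=2\|W^\top e\|+\|XWQ^\top e\|+3\beta .$$

Rotational invariance in $\ker B$ gives $\mathbb E\|W^\top e\|^2\le4\beta$ and $\mathbb E\|XWQ^\top e\|^2\le8/(d-\ell)\le8\beta$. $\square$

*Complete proof of Theorem 3.* Write $\psi_t=\Psi_t(e_t)$, so $\psi_0\le1$, and put $\delta=1/200$. We stop the analysis after the first task with $\psi_t>4$. Lemma 9 then applies, conditionally on the past, to every task considered.

Call task $t$ *short* if $t>m$ and $\|\rho_0\|^2\le1/m$, and *long* otherwise. Its type does not depend on the tilt used to train it. A short task takes exactly one step.

Let $k$ be the number of steps on task $t$. We always have $2\mu_t\le k/16$ and $\mu_t\le\mu_{t-1}$. By (3),

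$$\psi_t\le\Psi_{t-1}(e_t)+\frac k{16}\big(\|\rho_k\|^2+\|\xi_t\|^2\big).\tag{16}$$

**Short tasks.** Here $\alpha=\rho_0/2$. With $e=e_{t-1}$ and $\Psi=\Psi_{t-1}$, define

$$Z_t=\gamma\rho_0^\top X_te-\langle e,P_{t-1}X_t^\top\rho_0\rangle_\Psi .$$

By Lemma 9, $Z_t$ has conditional mean zero and conditional variance at most $C\beta\|\rho_0\|^2$. Equation (15) gives

$$\Psi_{t-1}(e_t)-\psi_{t-1}\le Z_t-\gamma\rho_0^\top(\rho_0+\xi_t)+\tfrac12\|\rho_0\|^2.$$

Using (16), $\gamma\ge7/8$, and $\|\rho_0\|\|\xi_t\|\le\|\rho_0\|^2/8+2\|\xi_t\|^2$, we obtain

$$\psi_t-\psi_{t-1}\le Z_t-\tfrac18\|\rho_0\|^2+3\|\xi_t\|^2.\tag{17}$$

Set $Z_t=0$ on all other tasks. We use the inequality of Dubins and Savage (1965): for martingale differences $Z_t$ with conditional variances $V_t$, and for $a,b>0$,

$$\Pr\Big[\exists n:\ \sum_{t\le n}Z_t\ge a+b\sum_{t\le n}V_t\Big]\le\frac1{1+ab}.$$

Take $a=1$ and $b=1/(8C\beta)$. Except with probability $8C\beta$, every partial sum of (17) over the short tasks is at most $1+3\nu^2$.

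**Long tasks.** By the conditional Markov inequality and a union bound, the first $26m$ long tasks all have $\zeta\le\delta m^{-3/2}$, except with probability $O(\beta m^4)$. Consider one such task.

We have $\rho_0=X_tP_{t-1}\tilde e+X_t(e-\tilde e)-\xi_t$. By (11) and $k\le m$,

$$\|\rho_j\|\le\frac3{\sqrt{j+1}}+\frac{2\delta}m,\qquad \|\alpha\|\le4\sqrt k.\tag{18}$$

Equations (9) and (15) give

$$\begin{aligned}\Psi_{t-1}(e_t)-\psi_{t-1}&\le-2\alpha^\top(\rho_0+\xi_t)+2\zeta\|\alpha\|+2\alpha^\top M\alpha\\&\le-2\alpha^\top\rho_k+8\sqrt k\,(\zeta+\|\xi_t\|).\end{aligned}$$

For $j<k$, we have $(I-M/2)^{j+k}\succeq(I-M/2)^{2k}$. Hence $2\alpha^\top\rho_k\ge k\|\rho_k\|^2$. Adding (16),

$$\psi_t-\psi_{t-1}\le-\frac{15k}{16}\|\rho_k\|^2+8\sqrt k\,(\zeta+\|\xi_t\|)+\frac k{16}\|\xi_t\|^2.\tag{19}$$

Over the first $m$ tasks, Cauchy–Schwarz bounds the sum of the positive terms in (19) by $8\delta+8m\nu+m\nu^2/16\le17\delta$.

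On a later long task, the stopping rule gives $\|\rho_{k-1}\|^2>1/m$. Since $I-M/2\succeq I/2$, it follows that $\|\rho_k\|^2\ge1/(4m)$. The right side of (19) is then at most

$$-\frac km\Big(\frac{15}{64}-16\delta-\delta^2\Big)\le-\frac1{8m}.$$

**Combining the bounds.** Both good events hold with probability $1-O(m^5/d)$. Let $n_t$ count the long tasks in $(m,t]$. As long as the analysis has not stopped and at most $26m$ long tasks have occurred,

$$0\le\psi_t\le1+(1+3\nu^2)+17\delta-\frac{n_t}{8m}\le3-\frac{n_t}{8m}.$$

Thus $\psi_t\le3$, and at most $25m$ long tasks have occurred. By induction, both statements hold for all $t$.

A task either ends with $A_t\le1/m$ or is long and takes $m$ steps. In the second case, (18) gives $A_t\le10/m$. Finally, $1/t\le32\mu_t/m$, so (3) yields

$$R_t\le\frac2te_t^\top B_te_t+\frac2m\|e_t\|^2+2\nu^2\le\frac{64}m\psi_t+2\nu^2\le\frac{200}m.\qquad\square$$

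### B.5 Rules confined to past directions

*Proof of Proposition 5.* Put $S_j=\operatorname{span}(z_0,\dots,z_j)$. The first $2j$ rows of (1) include $z_0,\dots,z_{j-1}$ and $(2z_{j-1}-z_j)/\sqrt5$. On $S_j$, the Gram matrix of these rows is an identity block together with a $2\times2$ block of trace 2 and determinant $1/5$. Hence

$$\|H_{2j}v\|^2\ge\|v\|^2/10\qquad(v\in S_j).$$

Let $z$ be a unit vector orthogonal to $S_N$. We consider stream (1) and the following variants. For $1\le j\le N$, $0\le i\le j$, and either sign, follow the first $2j$ tasks by the row $x=(z+z_i)/\sqrt2$, labelled by $\theta^\star\pm z/2$. This gives at most $(N+2)^2$ streams, all $\nu$-compatible.

Fix the rule's random seed, and put $\varepsilon=1/(6400(N+1)^2)$. If $U_{2j}=S_j$ for every $j$, then the model stays at zero on (1), and $A_{2N+1}>1/64$.

Otherwise some $U_{2j}$ is a proper subspace of $S_j$. Then $\|P_{2j}z_i\|^2\ge1/(j+1)$ for some $i\le j$. Since $P_{2j}z_i\in S_j$, $P_{2j}z=z$, and $H_{2j}z=0$, we have

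$$\|H_{2j}P_{2j}x\|^2\ge\frac1{20(j+1)}.$$

One of the two labels gives $\rho_0^2\ge1/8$, so (10) implies $\|H_{2j}\Delta\|^2\ge1/(640(j+1))$. If both $R_{2j}$ and $R_{2j+1}$ were at most $\varepsilon$, then (12) would bound this quantity by $10j\varepsilon$, which is smaller.

Every seed therefore fails on at least one listed stream. Some stream consequently has failure probability at least $(N+2)^{-2}$. $\square$
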